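# The Accuracy–Robustness Frontier of Gaussian Mixtures Follows a Half-Radius Law and Requires the Whole Krylov Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

How much clean accuracy must a classifier give up to reach a given level of adversarial robustness? For a mixture of two Gaussians, the answer over all classifiers is known when the covariance is isotropic. For general covariance, earlier work covers the two endpoints of the trade-off or restricts attention to linear classifiers. We characterize the frontier between the endpoints. For every covariance, class prior, and attack norm, we give a closed-form curve that matches the frontier within a factor of two in both errors. Outside degenerate cases, the factor tends to one exponentially fast as the noise decreases. The curve is governed by the robust problem at *half* the attack radius. For Euclidean attacks, we also find the exact structure. The Krylov subspace generated by the covariance and the mean is the unique smallest feature space that supports the frontier. When its dimension is at least two, exactly three linear classifiers are Pareto optimal. Polylogarithmically many ridge scores approximate every optimal weighted risk, which gives a quasi-polynomial algorithm.

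## 1 Introduction

Robustness to adversarial perturbations usually costs clean accuracy (Tsipras et al., 2019; Zhang et al., 2019). Practitioners therefore often minimize a weighted sum of clean and adversarial losses (Goodfellow et al., 2015). The limit of what such training can achieve is the Pareto frontier of the two errors.

The standard model for this trade-off is a mixture of two Gaussians. Anisotropy is essential to the model, because it creates features that are predictive but fragile under Euclidean attacks (Ilyas et al., 2019). The most accurate and the most robust classifiers are both linear, and analyses of the trade-off usually consider only linear classifiers. This leaves a basic question unanswered: *Which pairs of clean and robust errors can an arbitrary classifier attain on a Gaussian mixture, and which features does it need?*

Dobriban et al. (2023) found the frontier for isotropic covariance, where class imbalance causes the trade-off and only the threshold changes. Their proof uses Gaussian isoperimetry, which ties the geometry of the attack to that of the noise. To our knowledge, the general case has remained open.

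Our starting point is an idea from the analysis of in-context learning by Kumano (2026). That paper measures the complexity of a mixture by the dimension $r$ of the Krylov subspace generated by its covariance and mean. It builds the robust linear classifier inside this subspace by eliminating one eigenvalue per layer. We show that the same subspace governs all classifiers along the frontier, including nonlinear ones. Our results are these:

- A closed-form curve matches the frontier within a factor of two for every norm and is asymptotically exact at low noise outside degenerate cases. A max–min of three linear scores attains it.
- For Euclidean attacks of radius $\epsilon$ and $r\ge2$, the Pareto-optimal halfspaces are exactly the robust Bayes classifiers at radii $0$, $\epsilon/2$, and $\epsilon$.
- For Euclidean attacks, a feature space supports the exact frontier if and only if it contains the Krylov subspace. Polylogarithmically many ridge scores suffice to approximate it.

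## 2 Related Work

**Robust Gaussian classification.** Bhagoji et al. (2019) and Dan et al. (2020) derived the robust Bayes classifier by shifting the classes toward each other. Mousavi Hosseini et al. (2021) bounded its loss of clean accuracy. Javanmard and Soltanolkotabi (2022) and Hu et al. (2023) studied robust linear classifiers. Mehrabi et al. (2021) computed Pareto curves among linear classifiers under a Wasserstein adversary. We place no restriction on the classifier.

**Pairwise tests and radius halving.** Combining pairwise tests between convex hypotheses is a classical device (Goldenshluger et al., 2015). Dai et al. (2023) used pairwise problems to bound multiclass robust error. Tramèr (2022) related detection at radius $\epsilon$ to classification at radius $\epsilon/2$. Our factor-two bounds combine these ideas. Asymptotic exactness needs a further argument showing that the pairwise costs add up.

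**Geometry and dimension reduction.** First variations and threshold rounding for adversarial risks appear in García Trillos and Murray (2022) and Bungert et al. (2023). Mousavi-Hosseini et al. (2025) showed that independent irrelevant coordinates can be averaged out under Euclidean attacks. That argument underlies the easy direction of Theorem 3.4. Section 3.6 compares our results with the closest work.

## 3 Theoretical Results

**Notation.** We write $\Phi$ for the standard normal distribution function and $\phi$ for the standard normal density in the relevant dimension. The attack norm is $\|\cdot\|$, and its dual is $\|\cdot\|_*$. For $G\succ0$, let $\|w\|_G^2:=w^\top Gw$. We set $\operatorname{sign}(0):=-1$.

### 3.1 Problem Setting

**Data distribution.** The label $y\in\{\pm1\}$ has probabilities $\pi_+,\pi_->0$, and $x\mid y\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$. Put $\beta:=\frac12\log(\pi_+/\pi_-)$ and $\pi_{\min}:=\min\{\pi_+,\pi_-\}$.

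**Errors.** A classifier is a Borel map $f:\mathbb R^d\to\{\pm1\}$. Its error at radius $\rho\ge0$ and the corresponding Bayes error are
$$
\mathcal E_\rho(f):=\mathbb P\big(f(x+\Delta)\ne y\text{ for some }\|\Delta\|\le\rho\big),\qquad \mathcal E^\star_\rho:=\inf_f\mathcal E_\rho(f).
$$

**Frontier.** Fix an attack radius $\epsilon$. A classifier is *Pareto optimal* if no classifier lowers one of $\mathcal E_0,\mathcal E_\epsilon$ without raising the other. For $\lambda\in(0,1)$, define
$$
\mathcal R_\lambda(f):=\lambda\mathcal E_0(f)+(1-\lambda)\mathcal E_\epsilon(f),\qquad \mathcal R_\lambda^\star:=\inf_f\mathcal R_\lambda(f).
$$
These values determine the convexified frontier, in which a classifier may be drawn at random and revealed to the adversary. Let $\mathcal R^\star_\lambda(V)$ be the infimum over classifiers that depend only on the orthogonal projection of $x$ onto a subspace $V$. We say that $V$ *supports the frontier* if $\mathcal R^\star_\lambda(V)=\mathcal R_\lambda^\star$ for all $\lambda\in(0,1)$.

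**Robust scores.** For $0\le\rho\le\epsilon$, let $\Delta_\rho$ minimize $\|\mu-\Delta\|_{\Sigma^{-1}}$ over $\|\Delta\|\le\rho$. Define
$$
h_\rho:=\Sigma^{-1}(\mu-\Delta_\rho),\qquad m_\rho:=\|h_\rho\|_\Sigma,\qquad s_\rho(x):=h_\rho^\top x+\beta .
$$
It is known, and follows again from Lemma A.1, that $\operatorname{sign}s_\rho$ attains
$$
\mathcal E_\rho^\star=\sum_y\pi_y\Phi(-m_\rho-y\beta/m_\rho).
$$
For the Euclidean norm, $h_\rho$ is the ridge direction $(\Sigma+\tau I)^{-1}\mu$, where $\tau\ge0$ is the unique solution of $\tau\|(\Sigma+\tau I)^{-1}\mu\|_2=\rho$.

**Krylov subspace.** Following Kumano (2026), let
$$
\mathcal K:=\operatorname{span}(\mu,\Sigma\mu,\dots,\Sigma^{d-1}\mu),\qquad r:=\dim\mathcal K.
$$
Thus $r=1$ exactly when $\mu$ is an eigenvector of $\Sigma$.

**Assumption 3.1.** (a) $\Sigma\succ0$. (b) $0<\epsilon<\|\mu\|$. (c) The attack norm is Euclidean.

Condition (b) ensures that $m_\rho>0$. Our first theorem does not use Condition (c).

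### 3.2 The Robust Problem at Half the Radius Determines the Frontier

Write $m:=m_{\epsilon/2}$. For $t\in\mathbb R$, define
$$
H(t):=\sum_y\pi_y\Phi(-m-y\beta/m-t),\qquad b_t:=\tfrac\epsilon2\|h_{\epsilon/2}\|_*-mt,
$$
and the classifier
$$
F_t:=\operatorname{sign}\max\big\{\min(s_0,\ s_{\epsilon/2}-b_t),\ \min(s_\epsilon,\ s_{\epsilon/2}+b_t)\big\}.
$$
The precision of the next theorem depends on the angles between the three scores. For $\rho\in\{0,\epsilon\}$, put
$$
c_\rho:=\frac{|h_\rho^\top\Sigma h_{\epsilon/2}|}{m_\rho m},\qquad \eta_\rho:=\Big(\frac{\mathcal E^\star_\rho}{\pi_{\min}}\Big)^{\frac{1-c_\rho}{1+c_\rho}},\qquad \gamma:=\max\{\tfrac12,\ 1-\eta_0-\eta_\epsilon\}.
$$

**Theorem 3.2 (Half-radius law).** *Under Conditions (a) and (b) of Assumption 3.1, the following hold for every norm.*

*(i) For every $t\in\mathbb R$,*
$$
\mathcal E_0(F_t)\le\mathcal E_0^\star+H(t),\qquad \mathcal E_\epsilon(F_t)\le\mathcal E_\epsilon^\star+H(-t).
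$$

*(ii) For every classifier $f$, there is a $t\in\mathbb R$ such that both*
$$
\mathcal E_0(f)\ge\gamma\big(\mathcal E_0^\star+H(t)\big)\quad\text{and}\quad \mathcal E_\epsilon(f)\ge\gamma\big(\mathcal E_\epsilon^\star+H(-t)\big).
$$

Appendix A contains the proof. Every classifier is therefore matched by some $F_t$ within a factor $1/\gamma\le2$ in both errors. The constant $1/2$ in (ii) cannot be raised: for balanced classes, Euclidean attacks, and $r=1$, one classifier attains both Bayes errors, while the curve passes through $(2\mathcal E_0^\star,2\mathcal E_\epsilon^\star)$.

**Asymptotic exactness.** Replacing $\Sigma$ by $\sigma^2\Sigma$ leaves $c_\rho$ unchanged and divides $m_\rho$ by $\sigma$. If $h_{\epsilon/2}$ is parallel to neither $h_0$ nor $h_\epsilon$, then
$$
\gamma\ge1-e^{-\Omega(1/\sigma^2)}\qquad(\sigma\to0).
$$
For Euclidean attacks, this condition holds exactly when $r\ge2$, since $(s+\tau)/(s+\tau')$ is injective in $s$ for $\tau\neq\tau'$. For $\ell_\infty$ attacks with $\Sigma=I$, it holds whenever $\mu$ has two coordinates of distinct magnitudes above $\epsilon$. The same limit describes high dimensions. Concatenating $n$ independent copies of the features and multiplying the Euclidean radius by $\sqrt n$ acts on $m_\rho$ and $c_\rho$ as $\sigma^2=1/n$ does.

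**Why half the radius appears.** A classifier must separate four pairs of populations. Separating the two clean classes costs $\mathcal E^\star_0$, and separating the two attacked classes costs $\mathcal E_\epsilon^\star$. In the other two pairs, one class is clean and the other is attacked. Moving one class by $\epsilon$ closes the same gap as moving both by $\epsilon/2$, and these two pairs contribute $H$.

### 3.3 Exactly Three Linear Classifiers Are Pareto Optimal

The classifiers $F_t$ are nonlinear. The next result shows that nonlinearity is necessary at every noise level.

**Theorem 3.3 (Pareto-optimal halfspaces).** *Under Assumption 3.1, let $r\ge2$. A halfspace classifier is Pareto optimal if and only if it is $\operatorname{sign}s_0$, $\operatorname{sign}s_{\epsilon/2}$, or $\operatorname{sign}s_\epsilon$.*

Appendix B contains the proof. In particular, training at a reduced radius $\rho\in(0,\epsilon)$ is an optimal compromise for exactly one value of $\rho$.

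### 3.4 The Krylov Subspace Supports the Frontier; No Smaller Subspace Does

Three scores approximate the frontier. We now identify the features needed to attain it exactly.

**Theorem 3.4 (Minimal feature space).** *Under Assumption 3.1, a subspace $V$ supports the frontier if and only if $V\supseteq\mathcal K$.*

Each endpoint needs one feature, but the whole frontier needs exactly $r$. For the necessity part, we tilt a feature space that is not invariant under $\Sigma$ by an angle of order $s$. This costs $O(s^2)$ in signal. It also weakens the attack by order $s^{3/2}$ in one direction. Hence an optimal classifier cannot be using that direction, and the feature space was not minimal.

Although $r$ may equal $d$, few ridge scores give high accuracy. Let $\kappa$ be the condition number of $\Sigma$.

**Theorem 3.5 (Compression and computation).** *Under Assumption 3.1, let $\delta\in(0,1)$ and $Q:=2\kappa(1+m_0)/\delta$.*

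*(i) An explicit subspace $V$ spanned by $O(\log(2\kappa)\log Q)$ ridge directions satisfies $\mathcal R^\star_\lambda(V)\le\mathcal R^\star_\lambda+\delta$ for all $\lambda$. It does not depend on $\epsilon$ or the class priors.*

*(ii) Given the model parameters and $\lambda$, one can compute $\mathcal R_\lambda^\star$ within $\delta$, together with a classifier of risk at most $\mathcal R_\lambda^\star+\delta$, in $\operatorname{poly}(d,\log Q)+\exp(O(\log^3Q))$ arithmetic operations.*

Appendix C proves both theorems. The subspace in (i) comes from a stagewise elimination in the spirit of Kumano (2026). Each stage places one zero of a spectral filter, and later stages cannot undo the resulting damping. We use rational factors with geometrically spaced zeros, so the number of stages does not depend on $r$.

### 3.5 Other Theoretical Results

**Arbitrary distributions.** Theorem D.1 gives a factor-two half-radius law for the weighted risk of every binary classification problem. It also shows that one classifier comes within $\mathcal E^\star_{\epsilon/2}$ of both Bayes errors, up to arbitrarily small slack. Yang et al. (2020) showed that the trade-off vanishes for classes that can be classified perfectly at radius $\epsilon$. By Theorem D.1, radius $\epsilon/2$ is enough.

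**Many classes and threat models.** Lemma A.1 covers any finite Gaussian mixture with common covariance and any finite family of attack norms, provided that attacked means with different labels cannot meet. The optimal weighted risk equals a sum of explicit pairwise costs, within a factor of the maximum degree. For fixed weights, the ratio tends to one as $\sigma\to0$ if no two edges at a component are parallel.

**In-context learning.** Consider Euclidean attacks and balanced tasks obtained by rotating the mixture by an orthogonal matrix $U$. For each $\tau\ge0$, Kumano (2026) constructs an $r$-layer linear transformer whose effective weight converges in mean square to $U(\Sigma+\tau I)^{-1}\mu$ on every task as the context grows. Three such transformers followed by the max–min readout attain the bounds of Theorem 3.2(i) in the limit, because the union bounds in its proof are bounded and continuous in the weights. A single linear transformer is linear in its query. For $r\ge2$, it can therefore reach at most three points of the frontier, whatever its depth.

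### 3.6 Comparison with Prior Work

**Data distribution.** The frontier of Dobriban et al. (2023) is exact for isotropic covariance, where $r=1$. Theorem 3.4 reduces every instance with $r=1$ to their one-dimensional problem. Our results cover $r\ge2$, where the optimal direction changes with the radius.

**Classifier class.** Linear analyses are often justified by the linearity of both Bayes classifiers (e.g., Hu et al., 2023). Theorem 3.3 shows that this justification does not extend to the frontier between them.

**Guarantees.** Kumano (2026) shows that the two endpoints differ for balanced classes exactly when $r\ge2$. That paper does not study intermediate operating points or classifiers that are nonlinear in the query.

## 4 A Worked Example

Halfspaces can miss the frontier by an unbounded factor. Take balanced classes, Euclidean attacks with $\epsilon=1$, and
$$
\mu=(a/\sigma,\ 2/3),\qquad \Sigma=\operatorname{diag}(\sigma^{-2},\sigma^2),\qquad 0<\sigma<a .
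$$
The rule $\operatorname{sign}x_2$ gives $\mathcal E_0^\star\le\mathcal E^\star_{1/2}\le\Phi(-1/(6\sigma))$. The rule $\operatorname{sign}x_1$ gives $\mathcal E^\star_1\le\Phi(-a+\sigma)$. Since $H(0)=\mathcal E^\star_{1/2}$, Theorem 3.2 yields
$$
\mathcal E_0(F_0)\le2\Phi\big(-\tfrac1{6\sigma}\big),\qquad \mathcal E_1(F_0)\le\Phi(-a+\sigma)+\Phi\big(-\tfrac1{6\sigma}\big).
$$

Now consider $\operatorname{sign}(w^\top x-c)$ with $\|w\|_\Sigma=1$, and put $u:=w^\top\mu\le a+\frac23\|w\|_2$. A robust error below $1/2$ requires $u>\|w\|_2$, and hence $0<u<3a$. The clean error is then $\frac12\Phi(-u+c)+\frac12\Phi(-u-c)\ge\Phi(-u)>\Phi(-3a)$.

For $a=0.5$ and $\sigma=0.01$, the classifier $F_0$ has clean error below $10^{-60}$ and robust error below $31.3\%$. Every halfspace with robust error below $50\%$ has clean error above $6.6\%$.

## 5 Conclusion and Limitations

The accuracy–robustness frontier of a Gaussian mixture is described by three linear scores within a factor of two, and asymptotically exactly at low noise outside degenerate cases. Under Euclidean attacks with $r\ge2$, exact optimality requires nonlinear classifiers and the whole Krylov subspace.

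Our closed form is not an identity at finite noise. There, Theorem 3.5 computes the convexified frontier to any accuracy, but its cost is quasi-polynomial. Theorems 3.3–3.5 concern Euclidean attacks only. All results are at the population level, and we report no experiments.

## A The Half-Radius Law: Proof of Theorem 3.2

**Conventions.** For Gaussian data and positive radii, open and closed attack balls give the same errors. The two error sets differ within a positive level set of a distance function. Each point of that level set lies on the boundary of an open ball that misses it. The level set therefore has no density points and is null. This also shows that the errors are well defined, because the error set for open balls is open.

In Appendices A and C, we use the whitened quantities
$$
z:=\Sigma^{-1/2}x,\qquad \bar\mu:=\Sigma^{-1/2}\mu,\qquad B:=\Sigma^{-1/2}\{\Delta:\|\Delta\|\le\epsilon\}.
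$$
Then $z\mid y\sim\mathcal N(y\bar\mu,I)$ and $\|\bar\mu\|_2=m_0$.

### A.1 Pairwise costs add up

Consider finitely many *components* $i$. Each has a label $y_i$ from a finite set, a weight $w_i>0$, and a set $S_i\subset\mathbb R^d$ that is a point or a closed ball in some norm. For a classifier $f$, let $E_i(g)$ indicate that $f(c+g)\ne y_i$ for some $c\in S_i$. Define
$$
\mathcal R(f):=\sum_iw_i\,\mathbb E\,E_i(g),\qquad g\sim\mathcal N(0,I).
$$

Join components with different labels by an edge, and assume that their sets are disjoint. For each edge, choose a closest pair $c_{ij}\in S_i$, $c_{ji}\in S_j$ in Euclidean distance. Put $p_{ij}:=(c_{ij}-c_{ji})/2$ and
$$
M_{ij}:=\int\min\{w_i\phi(z-c_{ij}),\ w_j\phi(z-c_{ji})\}\,dz .
$$
With $a:=\|p_{ij}\|_2$, a one-dimensional integration gives
$$
M_{ij}=w_i\Phi\Big(-a-\frac{\log(w_i/w_j)}{2a}\Big)+w_j\Phi\Big(-a+\frac{\log(w_i/w_j)}{2a}\Big).\tag{A1}
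$$
Let $M$ be the sum of $M_{ij}$ over unordered edges.

**Lemma A.1 (Pairwise decomposition).**

*(a) Some classifier satisfies $\mathcal R(f)\le M$.*

*(b) For every $f$ and every set of edges of maximum degree $D$, the sum of $M_{ij}$ over that set is at most $D\,\mathcal R(f)$.*

*(c) Let $\nu_{ijk}:=(1-c)/(1+c)$, where $c$ is the absolute cosine between $p_{ij}$ and $p_{ik}$. For every $f$,*
$$
M\le\mathcal R(f)+\sum_i\sum_{\{j,k\}}\Big(\frac{M_{ij}}{w_i}\Big)^{\nu_{ijk}}\Big(\frac{M_{ij}}2+M_{ik}\Big).
$$
*The inner sum runs over pairs of distinct neighbors of $i$, and each pair may be ordered arbitrarily.*

*Proof.* **Part (a).** Let
$$
l_{ij}(z):=\log\frac{w_i\phi(z-c_{ij})}{w_j\phi(z-c_{ji})}=-l_{ji}(z).
$$
This function is affine with gradient $2p_{ij}$. By the closest-pair property, its minimum over $S_i+g$ is attained at $c_{ij}+g$. Predict $y_i$ wherever $l_{ij}>0$ for every neighbor $j$ of $i$, and predict a fixed label elsewhere. Regions with different labels are disjoint. A union bound gives
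$$
\mathcal R(f)\le\sum_i\sum_{j\sim i}w_i\,\mathbb P\big(l_{ij}(c_{ij}+g)\le0\big)=M.
$$

**Part (b).** Put $u_{ij}(g):=\min\{1,e^{-l_{ij}(c_{ij}+g)}\}$, so that $w_i\mathbb E u_{ij}=M_{ij}$. At each $z$, the label $f(z)$ differs from $y_i$ or from $y_j$. Hence $E_i(z-c_{ij})+E_j(z-c_{ji})\ge1$. Integrating against the integrand of $M_{ij}$ gives
$$
M_{ij}\le w_i\,\mathbb E[E_iu_{ij}]+w_j\,\mathbb E[E_ju_{ji}].\tag{A2}
$$
Sum over the chosen edges and use $u_{ij}\le1$.

**Part (c).** Numbers in $[0,1]$ satisfy $\sum_ju_j\le1+\sum_{j<k}u_ju_k$, by Bonferroni's inequality for independent events. Summing (A2) over all edges therefore yields
$$
M\le\mathcal R(f)+\sum_iw_i\sum_{\{j,k\}}\mathbb E[u_{ij}u_{ik}].
$$
We use Gaussian hypercontractivity (Nelson, 1973): if $g_1,g_2$ are jointly normal standard variables with absolute correlation $c$, then $\mathbb E[u(g_1)v(g_2)]\le\|u\|_{1+c}\|v\|_{1+c}$.

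The function $u_{ij}$ depends only on $p_{ij}^\top g$ and takes values in $[0,1]$. With $\alpha:=\mathbb Eu_{ij}$ and $\alpha':=\mathbb Eu_{ik}$, we obtain
$$
\mathbb E[u_{ij}u_{ik}]\le(\alpha\alpha')^{\frac1{1+c}}=\alpha^{\nu_{ijk}}\,\alpha^{\frac c{1+c}}(\alpha')^{\frac1{1+c}}\le\alpha^{\nu_{ijk}}\Big(\frac\alpha2+\alpha'\Big).
$$
The last step is the weighted arithmetic–geometric mean inequality. ∎

### A.2 Proof of the theorem

**Upper bounds.** The optimality of $\Delta_\rho$ gives $h_\rho^\top\Delta_\rho=\rho\|h_\rho\|_*$. Hence
$$
y\,s_\rho(x)\mid y\ \sim\ \mathcal N\big(m_\rho^2+\rho\|h_\rho\|_*+y\beta,\ m_\rho^2\big).\tag{A3}
$$
An attack of radius $\epsilon$ lowers $y\,s_\rho$ by at most $\epsilon\|h_\rho\|_*$, and this amount is attained.

For either label $y$, the definition of $F_t$ shows that $F_t=y$ on both sets
$$
\{y\,s_0>0,\ y\,s_{\epsilon/2}>b_t\}\qquad\text{and}\qquad\{y\,s_\epsilon>0,\ y\,s_{\epsilon/2}>-b_t\}.
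$$
By (A3), the two conditions in the first set fail at $x$ with probabilities $\mathcal E_0^\star$ and $H(t)$. Those in the second set fail somewhere in the attack ball with probabilities $\mathcal E^\star_\epsilon$ and $H(-t)$. Two union bounds prove (i).

**The four components.** Fix $t$ and define $\lambda$ by $\lambda/(1-\lambda)=e^{2mt}$. For each label $y$, introduce two components:

- $(0,y)$, with set $\{y\bar\mu\}$ and weight $\lambda\pi_y$;
- $(\epsilon,y)$, with set $y\bar\mu+B$ and weight $(1-\lambda)\pi_y$.

Then $\mathcal R=\mathcal R_\lambda$. The difference of the sets of $(\rho,+)$ and $(\rho',-)$ is $2\bar\mu+\frac{\rho+\rho'}\epsilon B$. The corresponding edge therefore has $p=\Sigma^{1/2}h_{(\rho+\rho')/2}$.

By (A1), the clean–clean edge costs $\lambda\mathcal E^\star_0$, and the attacked–attacked edge costs $(1-\lambda)\mathcal E^\star_\epsilon$. The two mixed edges together cost $\lambda H(t)+(1-\lambda)H(-t)$. Thus
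$$
M=\lambda\big(\mathcal E_0^\star+H(t)\big)+(1-\lambda)\big(\mathcal E^\star_\epsilon+H(-t)\big).
$$
The mixed edges are disjoint, so Lemma A.1(b) also gives, for later use,
$$
\mathcal R_\lambda(f)\ge\lambda H(t)+(1-\lambda)H(-t).\tag{A4}
$$

**Weighted lower bound.** Lemma A.1(b) with $D=2$ gives $\mathcal R_\lambda(f)\ge M/2$. In Lemma A.1(c), take $j=(\rho,-y)$ at the component $i=(\rho,y)$. Then $M_{ij}/w_i=\mathcal E_\rho^\star/\pi_y$, and the cosine is $c_\rho$. The two components of radius $\rho$ therefore contribute at most $\eta_\rho M$ in total. It follows that $\mathcal R_\lambda(f)\ge\gamma M$.

**Both errors at once.** Let $I_0$ and $I_\epsilon$ be the sets of $t$ at which the first and second inequalities of (ii) hold. They are closed, and the weighted bound shows that they cover $\mathbb R$. Both are nonempty, because $\gamma<1$, the Bayes errors are positive, and $H(t)\to0$ as $t\to\infty$. Since $\mathbb R$ is connected, they intersect. ∎

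## B Pareto-Optimal Halfspaces: Proof of Theorem 3.3

**The three halfspaces are optimal.** Choose $t$ with $b_t=0$. By (A3), $\operatorname{sign}s_{\epsilon/2}$ has errors $(H(t),H(-t))$. It attains (A4), whose weights are positive, so it is Pareto optimal.

Next let $\rho\in\{0,\epsilon\}$, and suppose that $\mathcal E_\rho(f)\le\mathcal E_\rho^\star$. The fixed attack $-y\Delta_\rho$ produces the mixture $\mathcal N(y(\mu-\Delta_\rho),\Sigma)$, whose Bayes error is $\mathcal E_\rho^\star$. Thus $f$ is a Bayes rule for that mixture, and $f=\operatorname{sign}s_\rho$ almost everywhere. Modifying a halfspace on a null set preserves its clean error and cannot lower its robust error. Hence $f$ does not dominate $\operatorname{sign}s_\rho$.

**First variation.** Conversely, let $\operatorname{sign}(n^\top x-c)$ be Pareto optimal, with $\|n\|_2=1$. Let $\Gamma:=\{n^\top x=c\}$, and write $x_\Gamma$ for the projection of $x$ onto $\Gamma$. For $\varphi\in C_c^\infty(\Gamma)$, consider
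$$
f_s(x):=\operatorname{sign}\big(n^\top x-c-s\varphi(x_\Gamma)\big).
$$
The $\epsilon$-neighborhood of its negative region is bounded by the graph over $\Gamma$ of
$$
x\mapsto\max_{u\perp n,\ \|u\|_2\le\epsilon}\Big\{s\varphi(x+u)+\sqrt{\epsilon^2-\|u\|_2^2}\Big\}=\epsilon+s\varphi(x)+O(s^2).
$$
The remainder is uniform, because $\varphi$ is Lipschitz and the square root is at most $\epsilon-\|u\|_2^2/(2\epsilon)$. The positive region is treated in the same way.

Let $q_y$ be $\pi_y$ times the density of class $y$. For $\rho\in\{0,\epsilon\}$, it follows that
$$
\frac{d}{ds}\mathcal E_\rho(f_s)\Big|_{s=0}=\int_\Gamma\varphi(x)\big[q_+(x+\rho n)-q_-(x-\rho n)\big]dx .
$$
The bracket is a positive constant times $e^{-x^\top\Sigma^{-1}x/2}\sinh l_\rho(x)$, where
$$
l_\rho(x):=(\mu-\rho n)^\top\Sigma^{-1}x+\beta .
$$

As $\varphi$ varies, the pairs of derivatives form a linear subspace of $\mathbb R^2$. By Pareto optimality, this subspace misses the open negative quadrant. It is therefore orthogonal to a nonzero nonnegative vector. Hence there are $a_0,a_1\ge0$, not both zero, such that
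$$
a_0\sinh l_0+a_1\sinh l_\epsilon=0\quad\text{on }\Gamma.\tag{A5}
$$

**Solving the stationarity condition.** We claim that $l_\rho$ vanishes on $\Gamma$ for some $\rho\in\{0,\epsilon/2,\epsilon\}$. This is immediate if $a_0$ or $a_1$ is zero, so suppose that both are positive.

If $l_0$ and $l_\epsilon$ were both constant on $\Gamma$, then $\Sigma^{-1}\mu$ and $\Sigma^{-1}n$ would be multiples of $n$. This would give $r=1$. So one of them is nonconstant along some line in $\Gamma$, and by (A5) both are.

On that line they have a common zero. Comparing growth rates in (A5) shows that their slopes are opposite, and therefore $a_0=a_1$. Now (A5) gives $l_{\epsilon/2}=(l_0+l_\epsilon)/2=0$ on all of $\Gamma$.

**Identifying the halfspace.** The claim implies $\mu=(\rho I+\omega\Sigma)n$ for some real $\omega$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i^2$. If $n_i\mu_i<0$, flipping the sign of $n_i$ raises $n^\top\mu$ and preserves $\|n\|_2$ and $\|n\|_\Sigma$. This lowers both errors. Hence $\rho+\omega\sigma_i^2\ge0$ whenever $n_i\ne0$.

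If $\omega\le0$, we would get $|\mu_i|\le\rho|n_i|$ for every $i$, contradicting $\|\mu\|_2>\epsilon$. So $\omega>0$. With $\tau:=\rho/\omega$, we have $\omega n=(\Sigma+\tau I)^{-1}\mu$ and $\tau\|\omega n\|_2=\rho$. Thus $\omega n=h_\rho$ and $l_\rho=s_\rho$, and the classifier is $\operatorname{sign}s_\rho$. ∎

## C Krylov Structure: Proofs of Theorems 3.4 and 3.5

In whitened coordinates, $B$ has support function $\|\cdot\|_G$, where $G:=\epsilon^2\Sigma^{-1}$. We write $B^\circ$ for its interior and put $q_y:=\pi_y\phi(\cdot-y\bar\mu)$. Whitening sends a feature space $V$ to $\Sigma^{1/2}V$. It preserves $\mathcal K$, which is the smallest $G$-invariant subspace containing $\bar\mu$. All subspaces below are whitened.

### C.1 Simulating a classifier

**Lemma C.1 (Gaussian simulation).** *Let $\|A\|_{\mathrm{op}}\le1$, let $\xi\sim\mathcal N(0,I-AA^\top)$ be independent of the data, and put $f_\xi(z):=f(Az+\xi)$. The law of $(Az+\xi,y)$ is within total variation $\frac12\|A\bar\mu-\bar\mu\|_2$ of the law of $(z,y)$. If $AB\subseteq B$, then*
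$$
\mathbb E_\xi\mathcal R_\lambda(f_\xi)\le\mathcal R_\lambda(f)+\tfrac12\|A\bar\mu-\bar\mu\|_2 .
$$

*Proof.* Given $y$, the vector $Az+\xi$ has law $\mathcal N(yA\bar\mu,I)$, which gives the first claim. An attack $b\in B$ on $f_\xi$ at $z$ is the attack $Ab\in B$ on $f$ at $Az+\xi$. This gives the second. ∎

### C.2 Proof of Theorem 3.4

**Sufficiency.** The orthogonal projector $A$ onto $\mathcal K$ fixes $\bar\mu$ and commutes with $G$, so $AB\subseteq B$. By Lemma C.1, for every $f$ and $\lambda$, some $f_\xi$ is at least as good as $f$. It depends only on $\mathcal K$.

**A minimal subspace.** For necessity, we may shrink $V$ until no proper subspace of it supports the frontier. Let $P$ be its orthogonal projector. Letting $\lambda\to1$ shows that the best clean error on $V$ is $\mathcal E_0^\star$. That error is strictly decreasing in $\|P\bar\mu\|_2$, so $\bar\mu\in V$.

It remains to prove that $V$ is $G$-invariant. Suppose otherwise. Then some unit vector $e\perp V$ satisfies $v:=PGe\ne0$.

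**Optimal classifiers exist.** Call $C=(C_+,C_-)$ *admissible* if both sets are closed, both are invariant under translation by $V^\perp$, and $C_++B^\circ$ is disjoint from $C_-+B^\circ$. Define
$$
X(C):=\sum_y\int_{C_y+B^\circ}(q_{-y}-q_y)_+,\qquad Y(C):=\sum_y\int_{\mathbb R^d\setminus C_y}q_y .
$$
Let $f_C$ equal $y$ on $C_y+B^\circ$ and follow the clean Bayes rule elsewhere. It depends only on $V$, and
$$
\mathcal E_0(f_C)=\mathcal E_0^\star+X(C),\qquad \mathcal E_\epsilon(f_C)\le Y(C).
$$
Conversely, for a classifier $f$ on $V$, the sets $C_y:=\{z:f=y\text{ on }z+B^\circ\}$ are admissible. They satisfy $\mathcal E_0(f)\ge\mathcal E_0^\star+X(C)$ and $\mathcal E_\epsilon(f)=Y(C)$. Hence
$$
\mathcal R^\star_\lambda=\mathcal R_\lambda^\star(V)=\inf_C\big\{\lambda(\mathcal E_0^\star+X(C))+(1-\lambda)Y(C)\big\}.\tag{A6}
$$

Every sequence of closed subsets of $\mathbb R^d$ has a subsequence with a possibly empty Painlevé–Kuratowski limit (Rockafellar and Wets, 1998, Theorem 4.18). Each point of the limit is a limit of points of the sets, and each point outside the limit is eventually outside the sets. Admissibility and translation invariances therefore pass to the limit. By Fatou's lemma, $X$ and $Y$ are lower semicontinuous. Thus (A6) has a minimizer $C$.

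**Tilting the feature space.** For small $s>0$, put
$$
\zeta:=s^2\|v\|_2^2,\qquad t:=\sqrt{s\zeta},\qquad A:=(1-\zeta)(P-s\,ve^\top).
$$
Then $\|A\|_{\mathrm{op}}^2=(1-\zeta)^2(1+\zeta)\le1$ and $A\bar\mu=(1-\zeta)\bar\mu$.

For $n\in V$, we have $n^\top Ge=v^\top n$. If $s\le1/\|e\|_G^2$, it follows that
$$
\|n-s(v^\top n)e\|_G^2\le\|n\|_G^2-s(v^\top n)^2 .
$$
The Cauchy–Schwarz inequality now gives
$$
\|A^\top n\|_G+t|v^\top n|\le\sqrt{(1-\zeta)^2+\zeta}\ \|n\|_G\le\|n\|_G .
$$
In terms of support functions, this says that $AB+[-tv,tv]\subseteq PB$. Since $A$ maps onto $V$, we also have $AB^\circ+[-tv,tv]\subseteq PB^\circ$.

**The optimum ignores the direction $v$.** Apply the simulation of Lemma C.1 to $f=f_C$. By the last inclusion, $f_\xi$ equals $y$ on $z+B^\circ$ whenever $Az+\xi\in C_y+[-tv,tv]$. The total variation bound therefore gives
$$
\mathcal R_\lambda^\star\le\mathbb E_\xi\mathcal R_\lambda(f_\xi)\le\mathcal R^\star_\lambda-(1-\lambda)\sum_y\int_{(C_y+[-tv,tv])\setminus C_y}q_y+\frac{\zeta m_0}2 .
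$$
As $s\to0$, we have $\zeta=o(t)$. The densities are bounded below on bounded sets, so $(C_y\pm tv)\setminus C_y$ has locally Lebesgue measure $o(t)$. The same then holds for the symmetric difference of $C_y$ and $C_y+tv$. Hence the distributional derivative of $\mathbf 1_{C_y}$ along $v$ is zero.

Replace $C_y$ by the support of Lebesgue measure restricted to $C_y$. This closed subset differs from $C_y$ by a null set and is invariant under $V^\perp+\mathbb Rv$. The replacement increases neither $X$ nor $Y$. Thus, for every $\lambda$, there is a minimizer $C^\lambda$ that is invariant along $v$.

**The contradiction.** The admissible pair of the clean Bayes rule has $X=0$ and $Y=Y_0<1$. Hence
$$
\lambda X(C^\lambda)+(1-\lambda)Y(C^\lambda)\le(1-\lambda)Y_0 .
$$
A subsequential limit as $\lambda\to1$ is invariant along $v$ and has $X=0$ and $Y<1$. One of its sets is nonempty and thus contains a line in direction $v$. Since $X=0$, that line lies in a closed halfspace with normal $\pm\bar\mu$. Therefore $v\perp\bar\mu$.

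Every $f_{C^\lambda}$ now depends only on the proper subspace $V\cap v^\perp$. This contradicts minimality. So $V$ is $G$-invariant and contains $\mathcal K$. ∎

### C.3 Proof of Theorem 3.5

Put $\theta:=\delta/(1+m_0)$. The inclusion $AB\subseteq B$ is equivalent to $\|A^\top w\|_G\le\|w\|_G$ for all $w$. This condition is unchanged by rescaling $G$, so for part (i) we assume that the spectrum of $G$ lies in $[1,\kappa]$.

**Stagewise elimination.** Let $N:=\lceil\log_9(\kappa\theta^{-4})\rceil$, $J:=\lceil N\log_2(2\kappa)\rceil$, and $t_j:=2^{j/N}$ for $0\le j\le J$. Let $P$ be the orthogonal projector onto
$$
V:=\operatorname{span}\{\bar\mu,\ (G+t_0I)^{-1}\bar\mu,\ \dots,\ (G+t_JI)^{-1}\bar\mu\}.
$$
In the original coordinates, these $J+2=O(\log(2\kappa)\log Q)$ vectors are multiples of ridge directions.

Put $R_j:=\prod_{i<j}(G-t_iI)(G+t_iI)^{-1}$ and $R:=R_{J+1}$. At an eigenvalue $a$ of $G$, every factor has modulus at most one. At least $N$ of the $t_i$ lie in $[a,2a]$, and their factors have modulus at most $1/3$. Hence $\|R\|_{\mathrm{op}}\le3^{-N}$.

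**Two Lyapunov equations.** Define the positive semidefinite matrices
$$
W:=\int_0^\infty e^{-sG}\bar\mu\bar\mu^\top e^{-sG}ds,\qquad D:=\int_0^\infty e^{-sG}(I-P)e^{-sG}ds .
$$
They satisfy $GW+WG=\bar\mu\bar\mu^\top$ and $GD+DG=I-P$, and $\operatorname{tr}W\le m_0^2/2$. Expanding the products gives the standard alternating-direction identity (see Beckermann and Townsend, 2017):
$$
R_jWR_j-R_{j+1}WR_{j+1}=2t_j\,w_jw_j^\top,\qquad w_j:=R_j(G+t_jI)^{-1}\bar\mu .
$$
By partial fractions, $w_j\in V$. Summing over $j$ shows that $(I-P)W=(I-P)RWR$. Hence
$$
\bar\mu^\top D\bar\mu=\operatorname{tr}((I-P)W)\le\operatorname{tr}(RWR)\le9^{-N}m_0^2 .
$$

**A contraction for both the noise and the attack.** Let $T:=(I+\kappa\theta^{-2}D)^{-1}$. Then $0\preceq T\preceq I$ and $(I-T)^2\preceq\kappa\theta^{-2}D$, so $\|\bar\mu-T\bar\mu\|_2\le\theta m_0$.

For any $w$, put $h:=Tw$. Expanding $w=h+\kappa\theta^{-2}Dh$ gives
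$$
\|w\|_G^2\ge\|h\|_G^2+\kappa\theta^{-2}\|(I-P)h\|_2^2\ge\|h\|_G^2+\theta^{-2}\|(I-P)h\|_G^2 .
$$
Thus $\|PTw\|_G\le(1+\theta)\|w\|_G$. The matrix $A:=(1-\theta)TP$ therefore satisfies
$$
\|A\|_{\mathrm{op}}\le1,\qquad AB\subseteq B,\qquad \|A\bar\mu-\bar\mu\|_2\le2\theta m_0\le2\delta.
$$
Each $f_\xi$ depends only on $V$, so Lemma C.1 proves (i).

**A finite problem.** Identify $V$ with $\mathbb R^n$, where $n=O(\log^2Q)$. The attack set is $PB$, whose Euclidean radius is at most $m_0\sqrt\kappa$. Partition $V$ into cubes of diameter $\theta^2$. Call a cube a *data cube* if it meets the centered ball of radius $m_0+\sqrt{n/\delta}$. By Markov's inequality, the data cubes carry all but $\delta$ of the probability.

Declare a cube $C'$ a neighbor of a data cube $C$ if the difference of their centers is within $\theta^2$ of $PB$, and do not do so if it is farther than $2\theta^2$. An approximate projection onto an ellipsoid decides this. The number of cubes involved is $Q^{O(n)}=\exp(O(\log^3Q))$.

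Write $q_y(C)$ for the joint probability of label $y$ and cube $C$. Over binary variables, minimize
$$
\sum_{\text{data }C}q_+(C)\big[1-\lambda u_C-(1-\lambda)\underline u_C\big]+q_-(C)\big[\lambda u_C+(1-\lambda)\overline u_C\big]
$$
subject to $\underline u_C\le u_{C'}\le\overline u_C$ for every neighbor $C'$ of $C$. A linear objective under order constraints is a closure problem, which one minimum cut solves (Picard, 1976). Allowing values in $[0,1]$ does not lower the optimum, as thresholding at a uniform random level shows.

**Accuracy of the finite problem.** A binary solution defines a classifier that predicts $+1$ on the cubes with $u_C=1$. Its risk is at most the objective plus $\delta$.

Conversely, take any classifier $f$ on $V$, and apply Lemma C.1 within $V$ with $A=\sqrt{1-\theta^2}\,I$. The function $u(z):=\mathbb P_\xi(f_\xi(z)=+1)$ is $1/(2\theta)$-Lipschitz. Let $u_C$ be its value at the center of $C$, and let $\overline u_C$ and $\underline u_C$ be the maximum and minimum over neighbors.

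For $z\in C$, we have $|u_C-u(z)|\le2\theta$ and
$$
\overline u_C\le\sup_{z+PB}u+2\theta\le\mathbb P_\xi\big(f_\xi=+1\text{ somewhere on }z+PB\big)+2\theta.
$$
The symmetric bound holds for $1-\underline u_C$. The objective is therefore at most $\mathcal R_\lambda(f)+\theta^2m_0/2+2\theta\le\mathcal R_\lambda(f)+2\delta$.

The cube probabilities are products of one-dimensional Gaussian integrals, and quadrature gives them with total error $\delta$ within the stated cost. Combining these bounds with (i) and dividing $\delta$ by an absolute constant proves (ii). ∎

## D Arbitrary Distributions

Let $(x,y)$ have any distribution on $\mathbb R^d\times\{\pm1\}$, and fix any norm and any $\epsilon>0$. In this section, errors at positive radii use open balls. Let $\mathcal E^y_\rho(f)$ be the contribution of class $y$ to $\mathcal E_\rho(f)$. Define
$$
Z_\lambda:=\lambda\mathcal E_0^\star+(1-\lambda)\mathcal E^\star_\epsilon,\qquad W_\lambda:=\sum_y\inf_g\big\{\lambda\mathcal E^y_{\epsilon/2}(g)+(1-\lambda)\mathcal E^{-y}_{\epsilon/2}(g)\big\}.
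$$

**Theorem D.1 (Distribution-free half-radius law).** *For every $\lambda\in(0,1)$,*
$$
\max\{Z_\lambda,W_\lambda\}\le\mathcal R_\lambda^\star\le Z_\lambda+W_\lambda .
$$
*Moreover, for every $\delta>0$, some classifier satisfies $\mathcal E_\rho(f)\le\mathcal E_\rho^\star+\mathcal E^\star_{\epsilon/2}+\delta$ for both $\rho=0$ and $\rho=\epsilon$.*

*Proof.* Let $O$ be the open ball of radius $\epsilon/2$ centered at the origin.

**Lower bound.** The bound by $Z_\lambda$ is immediate. Given $f$, let $g_y$ predict $y$ exactly on $\{f=y\}+O$. Then $\mathcal E^y_{\epsilon/2}(g_y)\le\mathcal E^y_0(f)$ and $\mathcal E^{-y}_{\epsilon/2}(g_y)\le\mathcal E^{-y}_\epsilon(f)$. Summing with weights gives $W_\lambda\le\mathcal R_\lambda(f)$.

**Upper bound.** Take any classifiers $f',f'',g_+,g_-$, and define the Borel sets
$$
S_y:=\{x:g_y=y\text{ on }x+O\},\qquad T_y:=(\{f'=y\}\cap S_y)\cup(\{f''=y\}\setminus S_{-y}).
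$$
The sets $T_+$ and $T_-$ are disjoint, so some classifier $f$ equals $y$ on $T_y$. If $x$ is at distance less than $\epsilon$ from a point of $S_{-y}$, then $g_{-y}$ predicts $-y$ at their midpoint. Union bounds therefore give
$$
\mathcal E_0(f)\le\mathcal E_0(f')+\sum_y\mathcal E^y_{\epsilon/2}(g_y),\qquad \mathcal E_\epsilon(f)\le\mathcal E_\epsilon(f'')+\sum_y\mathcal E^{-y}_{\epsilon/2}(g_y).
$$
Optimizing the four classifiers proves the weighted bound. For the last claim, take $f'$, $f''$, and $g_+=g_-$ nearly optimal at radii $0$, $\epsilon$, and $\epsilon/2$, respectively. ∎
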